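# Waiting Time of Query-Optimal Pure Exploration in the Random Delay Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Shi, Xiao and Chen solve PAC top-$k$ selection among $n$ arms with optimal query complexity in $O(\log^* n)$ rounds. Rounds are a proxy for waiting time. We ask how far that time can be improved when each pull is answered after its own random delay. The delays are i.i.d. with an arbitrary quantile function $Q$, and the learner may act at any moment.

Let $w_j$ be the tower of $j$ twos, and for simplicity take $k$ and $\delta$ constant. If delays are independent of rewards, the optimal time at optimal query complexity is $\sum_{1\le j\le \log^* n}Q(1/w_j)$, up to a constant number of median delays. One algorithm attains this without knowing $Q$. So the $\log^* n$ barrier disappears exactly when the series converges, as it does for exponential and lognormal delays.

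If a delay may depend on its reward, the upper tail takes over. For known $Q$, the optimal time is $Q(1-\epsilon)+\sum_{1\le j\le\log^* n}Q(1-\max\{\epsilon,1/w_j\})$, up to a constant factor and any fixed relative change in $\epsilon$. Finally, a query-optimal learner that tolerates such dependence needs $\Omega(\log^* n)$ median delays even on an instance that has none.

## 1 Introduction

In PAC top-$k$ selection, a learner samples $n$ unknown distributions, called arms, and must return $k$ arms whose means are nearly the largest. Jin et al. [1] solve this problem with the optimal $O(\frac{n}{\epsilon^2}\log\frac k\delta)$ pulls in $O(\log^*_{k/\delta}n)$ rounds. By a lower bound of Agarwal et al. [2], this number of rounds is essentially optimal for constant $k$ and $\delta$.

Rounds matter because results take time to arrive. In the applications that motivate [1], however, the results of a batch do not arrive together. A learner could order more tests than it needs and move on when the first few return. We determine how much time this can save. The answer differs between two situations.

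**Crowdsourcing.** Test questions are sent out, and the time until an answer is graded may be unrelated to its correctness. Early answers are then a fair sample. We show that the *fastest* answers set the pace.

**Medical trials.** The time until an outcome is known often depends on the outcome. A treatment can look good merely because its failures are reported late. We show that the *slowest* answers then set the pace, although not every stage has to wait equally long.

### 1.1 Problem Formulation

The $l$-th pull of arm $i$ produces a reward and a delay, $(X_{i,l},D_{i,l})\in[0,1]\times(0,\infty)$. These pairs are independent, and identically distributed for each arm. Arm $i$ has mean reward $\theta_i$, and $\theta_{(l)}$ is the $l$-th largest mean. All delays have distribution function $F$ and quantile function $Q(u)=\inf\{t:F(t)\ge u\}$. For $u\in(0,1)$,
$$\Pr[D<Q(u)]\le u\le \Pr[D\le Q(u)].\tag{1}$$

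A pull issued at time $s$ is answered at time $s+D$, when the learner sees the reward and which pull it belongs to. At time $0$, and whenever answers arrive, the learner may revise its schedule of pulls and the time and content of its output. It may use a random seed and all answers so far. The round model corresponds to $D\equiv1$.

As in [1, 3], a set of $k$ arms is *valid* if its $l$-th largest mean exceeds $\theta_{(l)}-\epsilon$ for every $l\le k$. A learner has *budget* $\lambda$ if it issues at most $\lambda n/\epsilon^2$ pulls on every run, answered or not. Optimal query complexity means $\lambda=\Theta(\log\frac k\delta)$ [4, 5]. We study two problems.

- **Problem 1 (reward-independent delays).** Each delay is independent of its reward.
- **Problem 2 (reward-dependent delays).** Each arm has an arbitrary joint law of reward and delay, with delay marginal $F$.

Let $T_{\rm ind}$ be the infimum of the times by which a learner with budget $\lambda$, knowing $F$, can return a valid set with probability at least $1-\delta$ on every instance of Problem 1. Define $T_{\rm dep}$ likewise for Problem 2.

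Throughout, $1\le k\le n/2$ and $\epsilon,\delta\in(0,1/4]$. The logarithm $\log$ is binary, and empty sums are zero. We write
$$w_0=1,\qquad w_{j+1}=2^{w_j},\qquad \log^*x=\min\{j:w_j\ge x\},\qquad a=\log^*\lambda,\qquad b=\log^*n .$$

### 1.2 State of the Art

For constant delays the problem is well understood [1, 2, 6]. Jin et al. relate their model to delayed feedback through a sufficiently long fixed delay. With random delays this is costly: waiting out one round of $n$ pulls with unit exponential delays already takes time about $\ln n$. The round lower bounds do not apply either, since a learner can fit arbitrarily many adaptive steps into one median delay.

The closest work on random delays is that of Lancewicki et al. [7], who study regret. They distinguish the same two kinds of delay. For the first they trade a factor $1/u$ in samples against a wait of $Q(u)$, and for the second they hide the gap between two arms in the slowest answers. We use both ideas. Our bounds involve a whole sequence of quantiles, because the time goes into narrowing down many arms on a fixed budget. We know of no earlier characterization of this time for a non-constant delay law.

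### 1.3 Our Results

**Theorem 1.** *There is an absolute constant $C$ such that, for every $F$ and every $\lambda\ge C\log\frac k\delta$,*
$$\sum_{j=a+1}^{b-1}Q(1/w_j)\ \le\ T_{\rm ind}\ \le\ \sum_{j=a+1}^{b-1}Q(1/w_j)+4\,Q(1/2).$$
*The upper bound is attained by an algorithm that does not know $F$.*

This determines the optimal time to within four median delays. For fixed $k,\delta,\lambda$ it has three consequences.

- $T_{\rm ind}$ is bounded in $n$ if and only if $\sum_{j\ge1} Q(1/w_j)<\infty$.
- $T_{\rm ind}/\log^*n$ tends to the essential infimum of the delay.
- Intermediate rates such as $\sqrt{\log^*n}$ and $\log\log^*n$ occur. Given any positive nonincreasing sequence $(d_j)_{j\ge1}$, put mass $1/w_j-1/w_{j+1}$ at $d_j$ and the remaining half at $d_1$. Then $Q(1/w_j)=d_j$.

For Problem 2, define
$$\tau_j(x)=Q\big(1-\max\{x,1/w_j\}\big),\qquad \Phi(x)=Q(1-x)+\sum_{j=a}^{b-3}\tau_j(x).$$

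**Theorem 2.** *Let $\eta\in(0,1/2]$ and $\epsilon_\pm=(1\pm\eta)\epsilon$. There is a constant $C_\eta$ such that, for every $F$ and every $\lambda\ge C_\eta\log\frac k\delta$,*
$$\Phi(\epsilon_+)\ \le\ T_{\rm dep}\ \le\ \Phi(\epsilon_-)+3\,Q(1-\epsilon_-)\ \le\ 4\,\Phi(\epsilon_-).$$

The two sides agree up to a constant factor whenever $Q(1-\epsilon_-)=O(Q(1-\epsilon_+))$. When only $n$ grows, each of the $\log^*n$ rounds asymptotically costs between $Q(1-\epsilon_+)$ and $Q(1-\epsilon_-)$.

One might hope for a learner that is correct for Problem 2 and runs at the speed of Theorem 1 when delays happen to be independent of rewards. In general there is none.

**Theorem 3.** *Under the assumptions of Theorem 2, there is an instance of Problem 1 with the following property. Take any learner with budget $\lambda$ that returns a valid set with probability at least $1-\delta$ on every instance of Problem 2. For every integer $c\in[a,b-2]$, its time on this instance is at least $(b-1-c)\,\tau_c(\epsilon_+)$ with probability at least $0.97-\delta$.*

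Taking $c=a$ gives at least $b-a-1$ median delays. When only $n$ grows, a large constant $c$ gives $(\log^*n-O(1))\,Q(1-\epsilon_+)$, as in Theorem 2. Table 1 gives examples.

| Delay law | $T_{\rm ind}$ | $T_{\rm dep}$ |
|---|---|---|
| Constant $1$ (the round model) | $\log^*n\pm O(1)$ | $\log^*n\pm O(1)$ |
| Uniform on $(1,2)$ | $\log^*n\pm O(1)$ | $(2-\Theta(\epsilon))\log^*n\pm O(1)$ |
| Uniform on $(0,1)$ | $O(1)$ | $\Theta(\log^*n)$ |
| Exponential with mean $1$ | $O(1)$ | $\Theta(g\log\frac1\epsilon)$ |
| Pareto, $\Pr[D>t]=t^{-\beta}$ for $t\ge1$ | $\log^*n\pm O(1)$ | $\Theta(g\,\epsilon^{-1/\beta})$ |

Table 1: Theorems 1 and 2 for constant $k,\delta,\beta$ and a large constant $\lambda$. Here $g=1+\max\{0,\log^*n-\log^*\frac1\epsilon\}$. In the last two rows, the terms of $\Phi(x)$ with $w_j<1/x$ grow at least geometrically and sum to $O(Q(1-x))$.

## 2 PAC Subset Selection with Delays

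Both upper bounds use one elimination scheme, with different ways of estimating the means. The proofs are in Appendix B.

### 2.1 Top-$k$ Elimination with Late Arms

Algorithm 1 shrinks the candidate set at tower speed, as in [1, 2], and tightens its accuracy geometrically, as in Median Elimination [8]. It also lets a few *late* arms skip a stage, so that it need not wait for the unluckiest of $n$ arms.

Its parameters are an accuracy $\gamma\le\epsilon$ and a first level
$$y_0\ge\max\{4\log(k/\delta),\ \log\lambda\}.\tag{2}$$
If $y_0\ge\log n$, put $R=0$. Otherwise let $y_1<\dots<y_{R-1}$ be the tower numbers strictly between $y_0$ and $\log n$, and let $y_R=\log n$. Set
$$\alpha_r=\gamma 2^{-r-2},\qquad h_r=\lfloor n2^{-6y_r}\rfloor,\qquad N_r=\lceil 20y_r/\alpha_r^2\rceil .$$

**Algorithm 1** Top-$k$ Elimination with Late Arms

1. Let $S_0$ be the set of all arms.
2. For $r=0,\dots,R$:
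   - Run stage $r$ of Algorithm 2 or 3 on $S_r$. It declares at most $h_r$ arms late and gives an estimate $\hat\mu_i$ for every other arm.
   - Let $S_{r+1}$ consist of the late arms and the $k+h_r$ other arms with the largest estimates (all of them, if there are fewer).
3. Return $S_{R+1}$.

**Lemma 1.** *On every run, $\sum_{r=1}^R|S_r|\,y_r^4=O(n)$. Let $\mu_1,\dots,\mu_n$ be real numbers. Suppose that in each stage $r$, every $i\in S_r$ has an estimate, observed or not, with*
$$\Pr\big[\,|\hat\mu_i-\mu_i|>\alpha_r\mid S_r\big]\le4\cdot2^{-12y_r}.\tag{3}$$
*Then with probability at least $1-\delta/2$, the output is a $k$-set whose $l$-th largest $\mu$-value exceeds $\mu_{(l)}-\gamma$ for all $l\le k$.*

### 2.2 Reward-Independent Delays

Later stages have so few arms that they can afford many more pulls than they need. Algorithm 2 spends this surplus on speed. Put $u_0=1/2$, and $u_r=1/y_r$ for $r\ge1$.

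**Algorithm 2** Racing (stage $r$)

1. Issue $\lceil 2N_r/u_r\rceil$ new pulls of every arm in $S_r$. An arm is *ready* once $N_r$ of them are answered.
2. Wait until at most $h_r$ arms are not ready, and declare these late.
3. Let $\hat\mu_i$ be the average reward of the $N_r$ new pulls of arm $i$ with the smallest delays, breaking ties by index.

**Lemma 2.** *For Problem 1, Algorithms 1 and 2 with $\gamma=\epsilon$ issue $O(ny_0/\gamma^2)$ pulls on every run. With probability at least $1-\delta$, they return a valid set by time $\sum_{j=a+1}^{b-1}Q(1/w_j)+4Q(1/2)$.*

### 2.3 Reward-Dependent Delays

Early answers may now be biased. We can still ignore the slowest $\epsilon_-$ fraction, which suggests waiting $d=Q(1-\epsilon_-)$ in every stage. But the slowest $q$ fraction of answers contributes variance at most $q$ per pull. A small *reserve* of pulls, issued at time $0$, therefore estimates that contribution very reliably. A later stage then waits only for the fast part. This division of labor resembles multilevel Monte Carlo [9].

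Put $q_0=\epsilon_-$, and $q_r=\max\{\epsilon_-,y_r^{-4}\}$ for $r\ge1$. Let $d_r=Q(1-q_r)\le d$. At time $0$, for every arm and every stage $r$ with $q_r>\epsilon_-$, issue a separate reserve of $K_r=\lceil100\,y_r^{-3}\alpha_r^{-2}\rceil$ pulls.

**Algorithm 3** Reserves (stage $r$)

1. Issue $N_r$ new pulls of every arm in $S_r$ and wait for time $d_r$. No arm is late.
2. Let $\hat\mu_i$ be the average of $X\mathbf 1\{D\le d_r\}$ over the new pulls of arm $i$.
3. If $q_r>\epsilon_-$, add the average of $X\mathbf 1\{d_r<D\le d\}$ over its stage-$r$ reserve.

Stage $0$ lasts for time $d$, so the quantity in Line 3 is known when it is needed.

**Lemma 3.** *For Problem 2, Algorithms 1 and 3 with $\gamma=\eta\epsilon$ issue $O(ny_0/\gamma^2)$ pulls and stop by time $\Phi(\epsilon_-)+3d$ on every run. Their output is valid with probability at least $1-\delta$.*

Let $C_1$ be an absolute constant that serves in both pull bounds, and take $y_0=\lambda\gamma^2/(C_1\epsilon^2)$. Then the budget is $\lambda$, and (2) holds once $C$ or $C_\eta$ is large enough. This gives the upper bounds of Theorems 1 and 2.

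**Remark 1.** Lemmas 2 and 3 use only that $\Pr[D\le t]\ge F(t)$ for every arm. They therefore also hold when the arms have different delay laws, each at least as fast as $F$.

## 3 Lower Bounds

We take $C$ and $C_\eta$ large enough that $\lambda>16$ and, for Problem 2, $\lambda\ge30/\eta$. Then $a\ge4$ and $w_a\ge\max\{\lambda,2^{16}\}$. The proofs are in Appendix C.

In all our instances, $k-1$ fixed arms always pay $1$. The other $n-k+1>n/2$ arms are *candidates*. Let $V_i$ consist of the fixed arms and candidate $i$. If the mean of $i$ exceeds that of every other candidate by more than $\epsilon$, then $V_i$ is the only valid set.

### 3.1 Bounding the Growth of the Number of Pulls

Fix a learner with budget $\lambda$ and a candidate $i$. Let $s_l$ be the time at which its $l$-th pull is issued, or $\infty$ if it never is. Let $M(t)$ count its pulls issued strictly before $t$.

For $m\le m'\le\infty$ and $\sigma>0$, the *$(m,m',\sigma)$-view* consists of:

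- the seed, all pairs of the other arms, and all delays of arm $i$;
- the rewards $X_{i,l}$ with $l\le m$;
- the rewards $X_{i,l}$ with $m<l\le m'$ and $D_{i,l}<\sigma$.

The next lemma takes the place of round boundaries.

**Lemma 4.** *Suppose that two outcomes have the same $(m,m',\sigma)$-view, and that $M(t)\le m$ in the first. Then $M(t)\le m$ in both, and the two runs agree at all times $s<t+\sigma$ with $s\le s_{m'+1}$.*

Let $P_0$ be the law of an instance or a mixture of instances. Call candidate $i$ *typical* if
$$\mathbf E_0M(\infty)\le8\lambda/\epsilon^2\quad\text{and}\quad P_0(V_i\text{ is returned})\le8/n.$$
The quantities $\epsilon^2\mathbf E_0M(\infty)/\lambda+nP_0(V_i\text{ is returned})$ sum to at most $2n$ over the candidates. Hence more than $n/4$ candidates are typical.

Given $c\in[a,b-2]$ and step lengths $\sigma_j>0$, put $m_c=t_c=0$ and
$$m_j=\lfloor\sqrt{w_j}/\epsilon^2\rfloor,\qquad t_j=t_{j-1}+\sigma_j\qquad(c<j<b).$$
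*View $j$* is the $(m_{j-1},m_j,\sigma_j)$-view.

**Lemma 5.** *Let $i$ be typical under $P_0$, and let $P_*$ be another law. Suppose that for each $c<j<b$ there is an event $G_j$ with $P_*(G_j)\ge1-w_j^{-1/2}$ and*
$$P_*(E\cap G_j)^2\le w_j^{1/8}P_0(E)\quad\text{for every event }E\text{ determined by view }j.\tag{4}$$
*Then with $P_*$-probability at least $0.99$, we have $M(t_j)\le m_j$ for all $j$, and $V_i$ is not returned before $t_{b-1}$.*

Transferring a budget constraint between instances, one round at a time, is a known route to iterated logarithms; see [10] for a recent version and [2] for the earlier round-elimination argument. Here the work lies in finding long steps for which (4) holds.

### 3.2 Reward-Independent Delays

Few of the first $m_j$ pulls have delay below $Q(1/w_j)$. A step of that length therefore reveals little beyond the first $m_{j-1}$ rewards, however often the learner adapts during it.

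**Lemma 6.** $T_{\rm ind}\ge\sum_{j=a+1}^{b-1}Q(1/w_j)$.

Lemmas 2 and 6 prove Theorem 1.

### 3.3 Reward-Dependent Delays

We surround the best candidate with *decoys*. A $q$-decoy behaves like the best candidate except on its slowest $q$ fraction of pulls. A new pull cannot separate the two for time $Q(1-q)$, but afterwards it carries information of order $\epsilon^2/q$.

A small $q$ thus forces a long wait and then reveals a great deal. We mix in one type of decoy for each step, with $q$ decreasing as the number of pulls grows. The best candidate stays the same, and step $j$ compares it with type $j$. This makes the waiting times add.

**Lemma 7.** $T_{\rm dep}\ge\Phi(\epsilon_+)$.

Lemmas 3 and 7 prove Theorem 2. For Theorem 3 we reverse the roles. All candidates are identical, and the learner must rule out that one has an advantage hidden in its slow answers.

**Lemma 8.** *The instance in which all candidates have Bernoulli$(\eta/3)$ rewards, independent of their delays, has the property stated in Theorem 3.*

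## 4 Related Work

**Arm selection in rounds.** Besides [1, 2, 6], iterated-logarithm trade-offs have been proved for structured decisions with pooled feedback [10]. Other work studies gap-dependent query costs under a deadline counted in rounds [11], and the number of batches needed for exact identification [12, 13]. In these models a batch is observed all at once.

**Delayed feedback.** Grover et al. [14] give gap-dependent guarantees for best-arm identification with delayed and partial feedback. Regret under delays is studied in [7, 15, 16], and quantile-based bounds have recently been extended to linear bandits [17].

**Sums of quantiles.** The convergence criterion after Theorem 1 resembles the explosion criterion for heavy-tailed branching random walks [18]. Similar partial sums describe distances in scale-free graphs [19]. In the power-law case those quantile levels decay doubly exponentially. Ours decay like a tower because $y/\epsilon^2$ answers per arm reduce the number of candidates by a factor exponential in $y$.

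## 5 Conclusion

The $\log^*n$ rounds of [1] can be compressed into a bounded time precisely for those reward-independent delay laws with $\sum_jQ(1/w_j)<\infty$. Under reward-dependent delays they cannot be, and a learner that allows for such dependence can be slow even when it is absent. Our algorithm for Problem 2 uses the quantiles of $F$, and its guarantee can be far from the lower bound when $Q$ jumps near $1-\epsilon$. We leave these two points open, along with exact identification under unknown gaps.

## A Standard Inequalities

Let $\bar Z$ be the average of $N$ i.i.d. variables in $[0,1]$ with variance at most $q$.

**Hoeffding.** $\Pr[|\bar Z-\mathbf E\bar Z|>s]\le2e^{-2Ns^2}$.

**Bernstein.** $\Pr[|\bar Z-\mathbf E\bar Z|>s]\le2\exp\big(-Ns^2/(2q+2s/3)\big)$.

**Chernoff.** A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

**Change of measure.** If $L=dP_*/dP_0$, the Cauchy–Schwarz inequality gives
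$$P_*(E\cap G)^2\le \mathbf E_0[L^2\mathbf 1_G]\,P_0(E).\tag{5}$$
For $m$ i.i.d. observations, each with chi-square divergence $\chi^2$, we have $\mathbf E_0L^2=(1+\chi^2)^m$. The divergence of Bernoulli$(p)$ from Bernoulli$(p')$ is $(p-p')^2/(p'(1-p'))$. Applying a function to the observations cannot increase the divergence.

## B Proofs of Lemmas in Section 2

We first record four facts about the levels.

(i) $y_{r+1}\le2^{y_r}$, because the first tower number above $y_r$ is at most $2^{y_r}$.

(ii) $y_r\ge2^{r+1}$. Indeed $y_0\ge8$, so $y_r\ge w_{r+2}\ge2^{r+2}$ for $r<R$, and $y_R>y_{R-1}$ if $R\ge1$.

(iii) $y_1,\dots,y_{R-1}$ are distinct numbers $w_j\ge16$ with $a-1\le j\le b-2$. This is because $\log\lambda<w_j<\log n$ gives $\lambda<w_{j+1}<n$.

(iv) By (ii) and (2), $\sum_r2^{-6y_r}\le2^{-5y_0}\sum_r2^{-y_r}\le\delta/16$.

**Proof of Lemma 1.** If $R\ge1$, then $4\log k\le y_0<\log n$, so $k<\sqrt n$. Also $R\le\log n$ by (ii). By (i), $|S_r|\le k+2h_{r-1}\le k+2ny_r^{-6}$ for $1\le r\le R$. Hence
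$$\sum_{r=1}^R|S_r|\,y_r^4\le\sqrt n\log^5n+2n\sum_ry_r^{-2}=O(n).$$
Every $S_r$ has at least $k$ arms and $h_R=0$, so the output has exactly $k$ arms.

Condition on $S_r$, and call an arm *inaccurate* if $|\hat\mu_i-\mu_i|>\alpha_r$. Order $S_r$ by $\mu$, breaking ties by index. One of its best $k$ arms is inaccurate with probability at most $4k2^{-12y_r}\le4\cdot2^{-6y_r}$. Since $h_r+1>n2^{-6y_r}$, Markov's inequality shows that more than $h_r$ arms are inaccurate with probability at most $4\cdot2^{-6y_r}$. By (iv), with probability at least $1-\delta/2$ neither event occurs in any stage.

Assume this, and fix $l\le k$. If the best $l$ arms of $S_r$ all survive, the $l$-th largest value is unchanged. Otherwise one of them, say $i$, is discarded. Then $k+h_r$ survivors have estimates at least $\hat\mu_i\ge\mu_i-\alpha_r$. At least $k$ of these are accurate, and so have value at least $\mu_i-2\alpha_r$. In either case the $l$-th largest value falls by at most $2\alpha_r$. Finally, $\sum_{r\le R}2\alpha_r<\gamma$. ∎

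**Proof of Lemma 2.** Stage $0$ issues $O(ny_0/\gamma^2)$ pulls. Stage $r\ge1$ issues $O(4^ry_r^2/\gamma^2)=O(y_r^4/\gamma^2)$ pulls per arm, by (ii). Lemma 1 gives the pull bound.

The pulls that enter $\hat\mu_i$ are chosen by their delays alone. So, given $S_r$, their rewards are $N_r$ independent samples of arm $i$. Hoeffding's inequality gives (3) with $\mu=\theta$, and the output is valid with probability at least $1-\delta/2$.

By (1), the number of an arm's new pulls answered within time $Q(u_r)$ is binomial with mean at least $2N_r$. The arm is therefore not ready by then with probability at most $e^{-N_r/4}\le2^{-12y_r}$. By Markov's inequality, stage $r$ lasts longer than $Q(u_r)$ with probability at most $2^{-6y_r}$. By (iv), some stage does so with probability at most $\delta/16$. Otherwise (iii) bounds the total time by
$$2Q(1/2)+\sum_{j=a-1}^{b-2}Q(1/w_j)\le4Q(1/2)+\sum_{j=a+1}^{b-1}Q(1/w_j).\qquad∎$$

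**Proof of Lemma 3.** *Pulls.* The new pulls number $O(ny_0/\gamma^2)$, as in Lemma 2. By (ii), $K_r\le1+200\cdot2^{-r}/\gamma^2$. Stage $r$ has a reserve only if $y_r^4<1/\epsilon_-$, which forces $r<1/\epsilon_-\le1/\gamma$. So the reserves cost $O(1/\gamma^2)$ pulls per arm.

*Time.* Stages $0$ and $R$ each take at most $d$. For any other stage, $y_r=w_j\ge16$, so $y_r^4\le w_{j+1}$ and $d_r\le\tau_{j+1}(\epsilon_-)$. By (iii), the total is at most
$$2d+\sum_{j=a}^{b-1}\tau_j(\epsilon_-)\le\Phi(\epsilon_-)+3d.$$

*Correctness.* Let $\mu_i=\mathbf E[X\mathbf 1\{D\le d\}]$ for a pull of arm $i$. By (1), $\theta_i-\epsilon_-\le\mu_i\le\theta_i$. The new pulls and the stage-$r$ reserve are independent of $S_r$, since no earlier stage uses them. The expectations of the two parts of $\hat\mu_i$ sum to $\mu_i$.

By Hoeffding's inequality, the first part errs by more than $\alpha_r/2$ with probability at most $2e^{-10y_r}$. The second part is present only when $q_r=y_r^{-4}$. Its terms have variance at most $\Pr[D>d_r]\le q_r$, and $\alpha_r\le\gamma\le\epsilon_-\le q_r$. By Bernstein's inequality, it errs by more than $\alpha_r/2$ with probability at most
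$$2\exp\big(-K_r\alpha_r^2/(10q_r)\big)\le2e^{-10y_r}.$$
So (3) holds. On the event of Lemma 1, the $l$-th largest mean in the output exceeds $\mu_{(l)}-\gamma\ge\theta_{(l)}-\epsilon_--\gamma=\theta_{(l)}-\epsilon$. ∎

## C Proofs of Lemmas in Section 3

**Proof of Lemma 4.** The two runs agree until a reward outside the view is delivered. Consider such a reward $X_{i,l}$ in the first run. If $l\le m'$, then $l>m$ and $D_{i,l}\ge\sigma$. Since $M(t)\le m$, this pull is issued no earlier than $t$ and answered no earlier than $t+\sigma$. If $l>m'$, it is answered strictly after $s_{m'+1}$, because delays are positive. So the runs agree at the stated times. These times include $[0,t)$, because $s_{m'+1}\ge s_{m+1}\ge t$. Thus $M(t)$ is the same in both runs. ∎

**Proof of Lemma 5.** For $c<j<b$, let
$$B_j=\{M(t_{j-1})\le m_{j-1},\ M(t_j)>m_j\}.$$
Also let
$$B=\{M(t_{b-2})\le m_{b-2},\ M(t_{b-1})\le m_{b-1},\ V_i\text{ is returned before }t_{b-1}\}.$$
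Since $M(t_c)=0$, the conclusion holds outside these events.

On $B_j$, pull $m_j+1$ is issued before $t_j$. So Lemma 4 shows that $B_j$ is determined by view $j$. On $B$, pull $m_{b-1}+1$ is not issued before $t_{b-1}$. So Lemma 4 shows that $B$ is determined by view $b-1$.

We have $w_{j-1}\ge\max\{\lambda,2^{16}\}$, hence $8\lambda\le2^{w_{j-1}/8}=w_j^{1/8}$. As $i$ is typical, Markov's inequality gives
$$P_0(B_j)\le8\lambda/\sqrt{w_j}\le w_j^{-3/8}.$$
Likewise $P_0(B)\le8/n\le w_{b-1}^{-3/8}$, because $n>w_{b-1}$. By (4), $P_*(B_j)\le w_j^{-1/8}+w_j^{-1/2}$, and the same bound with $j=b-1$ holds for $B$. The total is at most $4\sum_{j\ge5}w_j^{-1/8}<0.01$. ∎

**Proof of Lemma 6.** Assume $b\ge a+2$, since otherwise the sum is empty. Under $P_0$, all candidates are Bernoulli$(1/2)$. Choose a typical $i$, and let $P_*$ make it Bernoulli$(1/2+2\epsilon)$. Take $c=a$ and $\sigma_j=Q(1/w_j)$.

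By (1), the expected number of $l\le m_j$ with $D_{i,l}<\sigma_j$ is at most $m_j/w_j\le w_j^{-1/2}\epsilon^{-2}$. Let $G_j$ be the event that this number is at most $\epsilon^{-2}$. Markov's inequality gives $P_*(G_j)\ge1-w_j^{-1/2}$.

The delays determine $G_j$ and the indices of the rewards in view $j$, and they have the same law under $P_0$ and $P_*$. Write $w=w_{j-1}\ge2^{16}$. On $G_j$, the view contains at most $(\sqrt w+1)/\epsilon^2$ rewards of arm $i$, each with divergence $16\epsilon^2$. Conditioning on the delays, the likelihood ratio $L$ of the view satisfies
$$\mathbf E_0[L^2\mathbf 1_{G_j}]\le e^{16(\sqrt w+1)}\le2^{w/8}=w_j^{1/8}.$$
So (5) gives (4). By Lemma 5, the only valid set under $P_*$ is returned before $t_{b-1}=\sum_{j=a+1}^{b-1}Q(1/w_j)$ with probability at most $0.01$. ∎

**Profiles.** In the last two proofs, an arm is described by a *profile* $f:(0,1)\to[0,1]$. A pull draws $U$ uniformly from $(0,1)$, has delay $Q(1-U)$, and pays Bernoulli$(f(U))$. The delay has law $F$, and the mean reward is $\int f$. Put $\Delta=(1+\eta/2)\epsilon$. Then
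$$\epsilon<\Delta\le1.25\,\epsilon,\qquad \epsilon_+\le1.5\,\epsilon,\qquad \Delta/\epsilon_+\le1-\eta/3.$$

Call $(f,f')$ a *$q$-pair* if $f=f'$ on $(q,1)$ and the law of $(U,X)$ under $f$ has divergence $\chi^2\le30\epsilon^2/(\eta q)$ from its law under $f'$. We use two facts about such pairs.

**(P1)** Let $\sigma=Q(1-q)$. Since $D<\sigma$ implies $U>q$, the pair $(D,X\mathbf 1\{D<\sigma\})$ has the same law under both profiles. So when arm $i$ changes from $f'$ to $f$, the likelihood ratio $L$ of an $(m,m',\sigma)$-view involves only its first $m$ pulls. Its second moment under $f'$ is at most $(1+\chi^2)^m$.

**(P2)** Let $j>a$. Suppose that either $m_{j-1}=0$, or $j\ge a+2$ and $q\ge1/w_{j-2}$. Then
$$2^j(1+\chi^2)^{m_{j-1}}\le w_j^{1/8}.$$
In the first case this says $j\le w_{j-1}/8$, which holds for $j\ge5$. In the second, put $v=w_{j-2}$. Then $v\ge\max\{2^{16},\,30/\eta,\,1/q,\,j\}$, so $\chi^2m_{j-1}\le v^22^{v/2}$. The binary logarithm of the left side is at most $v+2v^22^{v/2}\le2^v/8=w_{j-1}/8$.

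**Proof of Lemma 7.** Let $f=1$ on $(0,\epsilon_+]$ and $f=1/2$ elsewhere. For $q\in[\epsilon_+,1)$, define the $q$-decoy by
$$f_q=(1-\rho)f\ \text{ on }(0,q],\qquad f_q=f\ \text{ on }(q,1),\qquad\rho=\frac{2\Delta}{q+\epsilon_+}.$$
Since $\int_0^qf=(q+\epsilon_+)/2$, every decoy has mean $\int f-\Delta$. Also $\rho\le2\Delta/q$ and $1-\rho\ge\eta/3$. Therefore
$$\chi^2=\frac{\epsilon_+\rho}{1-\rho}+\frac{(q-\epsilon_+)\rho^2}{1-\rho^2}\le\frac3\eta\cdot\frac{2\epsilon_+\Delta+4\Delta^2}{q}\le\frac{30\epsilon^2}{\eta q},$$
and $(f,f_q)$ is a $q$-pair.

Suppose first that $b\le a+1$, so that $\Phi(\epsilon_+)=Q(1-\epsilon_+)$. Make all candidates $\epsilon_+$-decoys. There are at least two candidates, so some $V_i$ is returned with probability at most $1/2$. Giving $i$ the profile $f$ makes $V_i$ the only valid set. By (P1), it does not change the law of the run before $Q(1-\epsilon_+)$. The bound follows.

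Now let $b\ge a+2$ and $c=a$. Put
$$q_{a+1}=\epsilon_+,\qquad q_j=\max\{\epsilon_+,1/w_{j-2}\}\quad(a+2\le j<b),\qquad\sigma_j=Q(1-q_j).$$
Then $t_{b-1}=\Phi(\epsilon_+)$.

Under $P_0$, each candidate independently receives a type $j\in\{a+1,\dots,b-1\}$ and the profile $f_{q_j}$. Type $j$ has probability proportional to $2^{-j}$, hence at least $2^{-j}$. Choose a typical $i$. Let $P_*$ give it the profile $f$, with the other types still random. Let $P_j$ be $P_0$ conditioned on $i$ having type $j$.

The laws $P_*$ and $P_j$ differ only in the profile of $i$. For an event $E$ determined by view $j$, we combine (5), (P1) and (P2):
$$P_*(E)^2\le(1+\chi^2)^{m_{j-1}}P_j(E)\le2^j(1+\chi^2)^{m_{j-1}}P_0(E)\le w_j^{1/8}P_0(E).$$
This is (4) with $G_j$ the sure event. By Lemma 5, $V_i$ is returned before $\Phi(\epsilon_+)$ with $P_*$-probability at most $0.01$. But $P_*$ is a mixture of instances on which $V_i$ is the only valid set. So on one of them, the learner succeeds before that time with probability at most $0.01$. ∎

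**Proof of Lemma 8.** Let $P_0$ be the stated instance, whose candidates have profile $f'\equiv\eta/3$. Put $q=\max\{\epsilon_+,1/w_c\}$ and
$$f=\eta/3+(\Delta/q)\mathbf 1_{(0,q]}.$$
Then $f\le1$, its mean is larger than that of $f'$ by $\Delta$, and
$$\chi^2=\frac{\Delta^2}{q\,(\eta/3)(1-\eta/3)}\le\frac{6\epsilon^2}{\eta q}.$$
So $(f,f')$ is a $q$-pair. Take every step length equal to $\sigma=Q(1-q)=\tau_c(\epsilon_+)$. Let $E$ be the event that the learner stops before $t_{b-1}=(b-1-c)\sigma$. We must show that $P_0(E)\le\delta+0.03$.

Let $I$ be the set of typical candidates, so $|I|>n/4$. For $i\in I$, let $P_i$ give arm $i$ the profile $f$. Fact (P2) applies at every step, because $m_c=0$ and $q\ge1/w_{j-2}$ for $j\ge c+2$. By (5) and (P1), Lemma 5 applies with $P_*=P_i$.

Put $m=m_{b-2}$, and let $H_i$ be the event that arm $i$ has $M(t_{b-2})\le m$. Lemma 5 and the correctness of the learner give
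$$P_i(H_i)\ge0.99,\qquad P_i(E)\le\delta+0.01.$$

Let $P_i'$ be the law in which only the first $m$ pulls of arm $i$ follow $f$, and everything else is as under $P_0$. By (P1), the $(m,\infty,\sigma)$-view has the same law under $P_i$ and $P_i'$. By Lemma 4, this view determines $H_i$ and $H_i\cap E$. Hence
$$P_i'(E)\le P_i(H_i\cap E)+1-P_i(H_i)\le\delta+0.02.$$

The ratio $L_i=dP_i'/dP_0$ depends only on the first $m$ pairs of arm $i$. So the $L_i$ are independent under $P_0$, with mean $1$. By (P2), $\mathbf E_0L_i^2\le w_{b-1}^{1/8}\le n^{1/8}$. Since $n>w_5$, their average $\bar L$ over $I$ satisfies
$$\mathbf E_0|\bar L-1|\le\sqrt{n^{1/8}/|I|}\le2n^{-7/16}<0.01.$$
Therefore
$$P_0(E)\le\mathbf E_0[\bar L\mathbf 1_E]+0.01=\frac1{|I|}\sum_{i\in I}P_i'(E)+0.01\le\delta+0.03.\qquad∎$$
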